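# The Optimal Cost of Selective Classification with Pairwise Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that may send a fraction $\alpha$ of its $n$ inputs to a human should send those on which it is most likely to err. Vardhan et al. (2026) find these inputs by sorting the dataset with $O(n\log n)$ pairwise queries to the model, and they ask for the optimal algorithm. We answer this question for rejection rules based on their pairwise oracle. Our algorithm compares some of the datapoints with two fixed anchors. When the error curve is symmetric with a regular peak, it attains the exact trade-off between risk, rejection rate and queries once the number of queries per rejected point exceeds a constant. For every unimodal error curve and every budget, it is within $5/2$ queries per rejected point of the best adaptive algorithm. For balanced classes and $\alpha\le 1/2$, reaching the optimal risk takes exactly $(3+\alpha)/2$ queries per datapoint. We also show how many queries an unreliable confidence score saves. All lower bounds come from one inequality between two intervals.

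## 1 Introduction

In selective classification, a model labels some datapoints itself and rejects the rest, which go to a human (Chow, 1970; El-Yaniv and Wiener, 2010). The usual rule rejects the points of lowest confidence (Geifman and El-Yaniv, 2017). Vardhan et al. (2026) observe that the confidence of a large language model can disagree with the function that generates its labels. They instead ask the model which of two datapoints is closer to the label $1$. Their algorithm PairSel-Middle sorts the dataset with these queries and rejects the middle. They leave open the optimal algorithm for a given cost or rejection rate.

Standard selection algorithms reduce the cost to $O(n)$. The difficulty is to show that a given algorithm cannot be improved. A query between two unresolved datapoints gives information about both, while a query against a fixed anchor helps only one. This advantage is real: it is why the minimum and maximum can be found together in $3n/2$ comparisons (Pohl, 1972). We show that it is worth nothing in the regimes of Theorems 1 and 3 below, and very little at any other budget.

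### 1.1 Contributions

**1. The trade-off between cost and risk.** We determine the optimal risk with $Bn$ queries whenever $B\ge K\alpha$, for a constant $K$ depending on the error curve (Theorem 1). For all $B$ and $\alpha$, our algorithm AnchorSel matches any competitor using at most $5/2$ more queries per rejected point (Theorem 2).

**2. The exact cost of optimal risk.** Suppose the best rejection band has fractions $a$ and $c$ of the data on its two sides. For all $\alpha\le1/2$, finding it takes exactly $1+\alpha+\min(a,c)$ queries per datapoint (Theorem 3). The formula fails for $a=c$ and $\alpha>1/\sqrt3$.

**3. The value of confidence.** We quantify the queries saved by a confidence score, and give the optimal way to use it at small rejection rates (Theorem 4).

### 1.2 Related Works

**Selection.** Floyd and Rivest (1975) select the $k$-th of $n$ elements with $n+\min(k,n-k)+o(n)$ expected comparisons by sampling pivots. We use their sampling idea. Cunto and Munro (1989) prove the matching lower bound, which is the closest result to ours. The potential in our Lemma 5 is a continuous form of their count of key and straddling comparisons. Their theorem concerns one rank and exact output. We need two boundaries, outputs with errors, and budgets too small to find either boundary. For several ranks, Kaligosi et al. (2005) are optimal up to an additive $O(n)$, which here is as large as the answer. Dumitrescu (2019) studies finding a single element of intermediate rank.

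**Two pivots.** Aumüller and Dietzfelbinger (2016) show that comparing first with the pivot of the larger outer class is optimal among procedures that compare elements *only with the two pivots*. AnchorSel uses their order of comparisons. Theorem 3 removes the restriction to pivots for $\alpha\le 1/2$, and shows that it cannot be removed for all $\alpha$.

**Learning and ranking with comparisons.** Kane et al. (2017) and Xu et al. (2017) use comparisons to reduce label complexity. Braverman et al. (2016), Heckel et al. (2018) and Katariya et al. (2018) study approximate partitioning under noise or limited adaptivity, with bounds up to constant or logarithmic factors.

**Organization.** Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the theorems. Appendix A develops the lower bound method and Appendix B contains the proofs.

## 2 Problem Setup

**Dataset.** The features $x_1,\dots,x_n$ are iid. The classifier has a labeling function $p_{\mathrm{clf},l}$, and we assume that $p_{\mathrm{clf},l}(x_i)$ has no atoms. Its quantile $U_i$, the *rank* of $x_i$, is then uniform on $(0,1)$.

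**Pairwise Queries.** As in Definition 1 of Vardhan et al. (2026), a query on $(i,j)$ reports whether $U_i>U_j$. An algorithm makes $N$ queries and rejects a set $S\subseteq[n]$. It may be adaptive and randomized, and it may know the distribution. Except in Theorem 4, it chooses $S$ from the answers alone, as PairSel-Middle does. It has *rate* $\alpha\in(0,1)$ if $\mathbb E|S|=\alpha n$, and *budget* $B$ if $\mathbb E N\le Bn$.

**Selective Risk.** Let $\hat y_i,\tilde y_i,y_i^\star$ be the classifier's, the human's and the true label. Put
$$\Delta_i=\mathbf 1\{\hat y_i\ne y_i^\star\}-\mathbf 1\{\tilde y_i\neq y_i^\star\},\qquad e(z)=\mathbb E[\Delta_i\mid U_i=z].$$
For a perfect human, the *error curve* $e$ is the classifier's error rate at each rank. The population selective risk is the classifier's risk minus the *gain*
$$G=\int_0^1 e\rho,\qquad\text{where}\quad \rho(z)=\frac1n\sum_i\Pr[i\in S\mid U_i=z].$$
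The *profile* $\rho$ satisfies $0\le\rho\le1$ and $\int\rho=\alpha$.

**Optimal Band.** Call $e$ *unimodal* if it is continuous on $[0,1]$, strictly increasing up to a peak, and strictly decreasing after it. Let $M_w$ be its superlevel interval of length $w$. No algorithm gains more than $\int_{M_\alpha}e$, the gain of Chow's rule. The expected fraction of *misplaced* points is $\varepsilon=\int|\mathbf 1_{M_\alpha}-\rho|$. If $\tau$ is the level defining $M_\alpha$, then
$$\int_{M_\alpha}e-G=\int|e-\tau|\,|\mathbf 1_{M_\alpha}-\rho|.$$
So the risk tends to its optimum exactly when $\varepsilon\to0$.

**Assumption 1 (Regular peak).** The curve $e$ is unimodal and symmetric about $1/2$. For some $C,\gamma>0$, we have $e(\frac12)-e(\frac12+t)\sim C|t|^\gamma$ as $t\to0$.

This holds with $\gamma=2$ in both models of Vardhan et al.: spherical features with the linear link, and Gaussian features with the sigmoid link. Here we take a perfect human, as in their experiments, and $\langle w^\star,w_{\mathrm{clf},l}\rangle>0$. Indeed, let $p(z)$ and $\eta(z)$ be the probabilities of $\hat y=1$ and $y^\star=1$ at rank $z$. Then $e=\frac12-2(p-\frac12)(\eta-\frac12)$. Both factors are increasing and odd about $1/2$, with positive slope there.

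## 3 Proposed Algorithms

**Algorithm 1: AnchorSel$(l,u,\theta)$**, for $0\le l<u\le1$ and $\theta(u-l)=\alpha$.

1. Sort a random pilot set of $k=\lceil n^{2/3}\rceil$ datapoints. Its points in positions $\max(1,\lceil lk\rceil)$ and $\lceil uk\rceil$ are the lower and upper anchors.
2. Scan each other datapoint independently with probability $\theta$. Compare it first with the upper anchor if $u\le 1-l$, and first with the lower anchor otherwise. Use the second anchor only if the point may still lie between them.
3. Reject the scanned points that lie between the anchors. Add or remove arbitrary points to reach size $\alpha n$, rounding at random if necessary.

**Lemma 1.** *AnchorSel makes $\theta(1+\min(u,1-l))\,n+O(n^{2/3}\log n)$ expected queries. Its profile is within $O(n^{-1/3})$ of $\theta\mathbf 1_{(l,u)}$ in $L^1$.*

## 4 Why are Two Anchors Optimal?

Define
$$G^\star(\alpha,B)=\max\Big\{\theta\int_l^u e\;:\;0\le\theta\le1,\;\; 0\le l\le\tfrac12\le u\le1,\;\;\theta(u-l)=\alpha,\;\;\theta(1+u)\le B\Big\}.\tag{1}$$

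**Theorem 1 (Exact trade-off).** *Under Assumption 1 there is $K=K(e)$ such that the following holds whenever $B\ge K\alpha$. For every $n$, every algorithm with rate $\alpha$ and budget $B$ has gain at most $G^\star(\alpha,B)$. AnchorSel attains this gain as $n\to\infty$.*

When the budget binds, the optimal band is off-centre although $e$ is symmetric. Moving the first anchor inward saves second queries.

The proof gives a very large $K$, above $10^8$ when $\gamma=2$. The next theorem has small constants and covers all budgets.

**Theorem 2 (All budgets).** *Let $e$ be unimodal. For all $\alpha$ and $B\ge0$ there are parameters for which AnchorSel uses at most $B+\frac52\alpha+o(1)$ queries per datapoint. Up to $o(1)$, it gains at least as much as every algorithm with rate $\alpha$ and budget $B$.*

Vardhan et al. price a pairwise query at $2$ units and a human label at $65$. At these prices AnchorSel is asymptotically within a factor $14/13$ of the least total cost, at every rate and every attainable risk.

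**Theorem 3 (Cost of optimal risk).** *Let $M_\alpha=(a,1-c)$ with $a,c>0$ and $\alpha\le1/2$. Every algorithm that misplaces a fraction $\varepsilon<\min(a,c,\alpha/2)^2$ satisfies*
$$\mathbb EN\ge\big(1+\alpha+\min(a,c)-10\sqrt\varepsilon\big)\,n.$$
*AnchorSel$(a,1-c,1)$ has $\varepsilon\to0$ and uses $(1+\alpha+\min(a,c)+o(1))n$ queries. If instead $a=c$ and $\alpha>1/\sqrt3$, a smaller leading constant is achievable.*

For example, finding the middle third costs $5n/3$ comparisons and finding the middle half costs $7n/4$. The entropy bounds are only $n\log_23$ and $3n/2$.

Now let each datapoint come with free side information $s$, such as a confidence score. Suppose that, given $s$, the rank has a law $\nu_s$ with a positive density $f_s$ on $(0,1)$. This expresses that the confidence is unreliable: it rules out no rank. Put
$$\kappa_s(z)=1+\min\{\nu_s(0,z),\nu_s(z,1)\}.$$
AnchorSel may now choose the scanning probability and the first anchor according to $s$.

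**Theorem 4 (Value of confidence).**

*(a) Let $M_\alpha=(a,1-c)$ with $a,c>0$. Let $a_s,b_s,c_s$ be the $\nu_s$-masses below, inside and above it. The least asymptotic budget $B^\star$ that achieves $\varepsilon\to0$ satisfies*
$$\tfrac12\mathbb E[\min(a_s,b_s)+\min(b_s,c_s)]\;\le\;B^\star-1-\mathbb E\min(a_s,c_s)\;\le\;\alpha.$$
*The two bounds coincide if $b_s\le\min(a_s,c_s)$ almost surely.*

*(b) Suppose that $\mathbb E[\Delta\mid U,s]=e(U)$ with $e$ as in Assumption 1, that each $f_s$ is continuous, and that $\mathbb Ef_s(z)=1$ for all $z$. Fix $B>0$ and let*
$$\Theta(B)=\max\{\mathbb E[\phi(s)f_s(\tfrac12)]:\ 0\le\phi\le1,\ \mathbb E[\phi(s)\kappa_s(\tfrac12)]\le B\}.$$
*As $n\to\infty$ and then $\alpha\to0$, the optimal gain is*
$$\alpha\Big[e(\tfrac12)-(1+o(1))\frac{C}{\gamma+1}\Big(\frac{\alpha}{2\Theta(B)}\Big)^{\gamma}\Big].$$
*AnchorSel attains it by scanning the points with the largest index $f_s(\frac12)/\kappa_s(\frac12)$.*

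Thus the confidence should decide which points to scan and which anchor to try first. The pairwise queries should decide which points to reject.

## 5 Conclusion

We determined the optimal use of the pairwise oracle of Vardhan et al.: scan with two anchors. The result is exact above a constant number of queries per rejected point, exact at the optimal risk for $\alpha\le1/2$, and within $5/2$ queries per rejected point everywhere.

Three cases remain open. The first is the exact cost for $\alpha>1/2$. The second is the trade-off with noisy answers. The third is the trade-off for rules that also inspect the sampled labels $\hat y_i$, for which the best rejection set need not be a band.

## Appendix A: Additional Theoretical Details

### A.1 Cells and Potentials

Condition on the algorithm's random seed and on any side information. The ranks are then independent with atomless laws $\nu_i$, which are uniform when there is no side information. We may assume that no pair is queried twice.

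Consider the points directly compared with $i$ so far. The *cell* $I_i$ is the open interval between the largest of their ranks below $U_i$ and the smallest above it, with default endpoints $0$ and $1$. The answers form a list of inequalities, which gives two facts.

- **(C1)** With the other ranks fixed, moving $U_i$ within its cell changes no answer. So the possible final cells of $i$ form a finite partition $\mathcal P_i$ of $(0,1)$, up to endpoints. The decision on $i$ is constant on each cell.
- **(C2)** Suppose $i$ and $j$ have not been compared. Given the answers and all other ranks, $(U_i,U_j)$ has the law $\nu_i\times\nu_j$ conditioned on $I_i\times I_j$.

A *potential* is a bounded function $V\ge 0$ on intervals with $V(\emptyset)=0$. It may depend on the point's law. For cells $I$ of $i$ and $J$ of $j$, write $|I|=\nu_i(I)$ and $|J|=\nu_j(J)$. Define the *drop* of a cut at $y$ and the *slack* by
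$$g_I(y)=V(I)-V(I\cap(0,y))-V(I\cap(y,1)),$$
$$\sigma(I,J)=|I||J|-\int_Jg_I\,d\nu_j-\int_Ig_J\,d\nu_i.$$
Call $V$ *admissible* if $\sigma\ge0$ always.

**Lemma 2.** *Let $\Psi=\sum_iV(I_i)/|I_i|$. A query between points with cells $I,J$ lowers $\Psi$ by $1-\sigma(I,J)/(|I||J|)$ in conditional expectation. Hence, for admissible $V$,*
$$\mathbb EN\ge\sum_i\mathbb E\Big[V((0,1))-\sum_{I\in\mathcal P_i}V(I)\Big].$$

*Proof.* Only the two cells involved change. By (C2), given $U_j=y$, the term of $i$ falls by $g_I(y)/|I|$ in expectation. Average over $y$ and add the term of $j$ to get the first claim. Now sum over the queries. By (C1), the final term of $i$ has conditional mean $\sum_{I\in\mathcal P_i}V(I)$ given the other ranks. ∎

We regard $|I||J|$ as an allowance, divided into *blocks* $|I\cap X||J\cap Y|$. A term of $V$ *uses* the amount it contributes to the two integrals in $\sigma$. Primed quantities always refer to $J$.

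### A.2 Basic Potentials

**Lemma 3.** *Let the interval $X$ lie to the left of the interval $Y$. Let $p,q$ be the masses of $I$ in $X,Y$.*

*(i) Let $z\ge\sup X$. For the term $p\mathbf 1\{z\in I\}$, cuts in $X$ use at most $pp'$. A cut between $X$ and $z$ has drop at most $p$. Other cuts have drop zero.*

*(ii) For the term $\min(p,q)$, cuts in $X\cup Y$ use at most $pq'+qp'$. A cut between $X$ and $Y$ has drop $\min(p,q)$. Other cuts have drop zero.*

*Proof.* Only the usage bounds need proof. Write $x$ for a point of $I$ and $y$ for a point of $J$.

(i) A cut at $y\in X$ costs $I$ at most its mass in $X$ below $y$. So $I$ uses at most the pairs in $X\times X$ with $x<y$, and $J$ at most those with $y<x$.

(ii) If $\min(p,q)=0$, the usage is at most $\min(p',q')(p+q)\le pq'+qp'$. The case $\min(p',q')=0$ is symmetric. So let all four masses be positive, and assume by symmetry that $q/p\ge q'/p'$.

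By concavity, a cut at $y\in X$ has drop at most $\min(1,q/p)$ times the mass of $I\cap X$ below $y$. As in (i), cuts in $X$ therefore use at most $\min(1,q/p)pp'=\min(p,q)p'$. Likewise, cuts in $Y$ use at most $\min(p',q')q$. The sum is clearly at most $pq'+qp'$ if $q\le p$ or $p'\le q'$. Otherwise it equals $pp'+qq'=pq'+qp'-(q-p)(p'-q')$, which is smaller. ∎

Let two *boundaries* $b_1<b_2$ split the line into *classes* $L<M<H$. Write $p,m,q$ for the masses of $I$ in them, and define
$$Q(I)=(p+\tfrac m2)\mathbf 1\{b_1\in I\}+(q+\tfrac m2)\mathbf 1\{b_2\in I\}+\min(p,q)+\tfrac12\min(p,m)+\tfrac12\min(m,q).$$

**Lemma 4.** *The potential $Q$ is admissible and satisfies $Q(I)\le2|I|$. A cut at a boundary has drop at most $|I|$.*

*Proof.* Apply Lemma 3 and its mirror image.

- The first two terms use at most $pp'+mm'+qq'$.
- For $\min(p,q)$, cuts in $L\cup H$ use at most $pq'+qp'$.
- For $\min(p,q)$, cuts in $M$ use $m'\min(p,q)+m\min(p',q')$. This is at most half of $m'(p+q)+m(p'+q')$.
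- The last two terms use at most the other half.

These amounts add up to $|I||J|$. A cut at $b_1$ has drop at most $p+\frac m2+\min(p,q)+\frac12\min(p,m)\le|I|$, and $b_2$ is symmetric. Finally, $Q(I)\le|I|+\min(p,q)+m\le 2|I|$. ∎

**Lemma 5 (Profile bound).** *Let $\phi_z(s)$ be the probability, given $s_i=s$, that the cell of $\mathcal P_i$ containing $z$ is rejected, averaged over $i$. An algorithm with rate $\alpha$ and budget $B$ satisfies*
$$\mathbb E[\phi_z(s)\kappa_s(z)]\le B+\tfrac32\alpha\qquad\text{for all }z\in(0,1).$$

*Proof.* Let $p,q$ be the masses of $I$ on the two sides of $z$. By Lemma 3, $V(I)=(p+q+\min(p,q))\mathbf 1\{z\in I\}$ is admissible. Its initial value is $\kappa_s(z)$. Only the final cell $I$ containing $z$ has nonzero potential, and $V(I)\le\min\{\kappa_s(z),\frac32|I|\}$. Use the second bound if $I$ is rejected and the first otherwise. The expected mass of rejected cells, averaged over $i$, is $\alpha$. Now apply Lemma 2. ∎

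### A.3 Allowing Errors

Surround each boundary of the band by a *zone* of radius $\delta$, small enough that the zones are disjoint and lie in $(0,1)$. Condition on which datapoints fall in the zones and on their ranks. The other points, called *regular*, remain independent, with their laws conditioned off the zones.

Shrink each zone to a point. A query between a regular point and a zone point is now a cut at a boundary. A query between two zone points changes no regular cell. Call a regular point *unresolved* if its final cell has positive mass in two classes.

**Lemma 6.** *Let $\eta_i$ be the least $\nu_i$-mass of the four half-zones. Let $\varepsilon_i$ be the probability that $i$ is misplaced, given everything except $U_i$. Under the same conditioning, $i$ is unresolved with probability at most $\min(1,\varepsilon_i/\eta_i)$.*

*Proof.* If $i$ can be unresolved, some cell of $\mathcal P_i$ contains a whole zone. The decision is constant on that cell, so it is wrong on a half-zone. Hence $\varepsilon_i\ge\eta_i$. ∎

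## Appendix B: Proofs

### B.1 Proof of Lemma 1

Sorting the pilot takes $O(k\log k)$ queries. The anchors are uniform order statistics, so their ranks differ from $l,u$ by $O(k^{-1/2})=O(n^{-1/3})$ in mean. With exact anchors, a scanned point needs its second query with probability $\min(u,1-l)$, and is rejected exactly when its rank lies in $(l,u)$. The anchor errors, the pilot and Step 3 affect $O(n^{2/3})$ points in expectation. ∎

Lowering $\theta$ by $o(1)$ absorbs the lower-order queries into any positive budget, and changes the gain by $o(1)$.

### B.2 Proof of Theorem 1

Lemma 1 gives attainability. If $B\ge(3+\alpha)/2$, Chow's rule is feasible in (1) and there is nothing more to prove. So assume $K\alpha\le B<(3+\alpha)/2$ with $K\ge8$.

**Multipliers.** Use the variables $\theta$, $X=\theta(\frac12-l)$ and $Y=\theta(u-\frac12)$. The objective in (1) is a sum of two perspectives of the concave function $t\mapsto\int_{1/2}^{1/2+t}e$. The constraints $X+Y=\alpha$ and $\frac32\theta+Y\le B$ are linear. The point $\theta=2\alpha$, $X=Y=\alpha/2$ satisfies Slater's condition. So there are multipliers $\tau\in\mathbb R$ and $\lambda\ge0$ such that an optimum $(\theta,l,u)$ maximizes
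$$\theta\Big[\int_l^u(e-\tau)-\lambda(1+u)\Big]$$
without those two constraints. Note that $\theta>0$ and $u>l$.

If $\lambda=0$, then $(l,u)$ is a superlevel interval and $\theta=1$. This is Chow's rule, which exceeds the budget. Hence $\lambda>0$ and $\theta(1+u)=B$. It follows that $u-l=\alpha/\theta\le2/K$.

Put $r=(e-\tau)/\lambda$ and $D=\int_l^ur-1-u$. Optimality in $\theta$ gives $D\ge0$ and $\theta D=D$. In particular $r(\frac12)>1$. Optimality in $l$ and $u$ gives $r(l)=0$ and $r(u)=1$, with $u>\frac12$. Thus $\{r>0\}=(l,1-l)$ has length $w\le4/K$. Define
$$P=\int r_+,\qquad v=u+\int_u^{1}r_+.$$
Then $u\le v\le1-l$ and $P-(1+v)=D\ge0$, so $P\ge3/2$.

We will construct, for small $w$, an admissible $V$ with
$$V((0,1))=1+v\qquad\text{and}\qquad V(I)\le\min\Big\{\int_Ir_+,\int_Ir_-\Big\}\ \text{ for all }I.\tag{2}$$
This suffices. By (C1), each final cell $I$ contributes either $\int_Ir_+$ or $\int_Ir_-$ to the loss $P-\int r\rho$. Lemma 2 and (2) therefore give $P-\int r\rho\ge1+v-B$. Equivalently,
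$$\int r\rho\le B+D=\theta\int_l^ur.$$
Since $\int\rho=\theta(u-l)$, this says $\int e\rho\le\theta\int_l^ue=G^\star(\alpha,B)$.

**Geometry.** Let $\xi=\gamma/(7\gamma+7)$ and $\delta=\xi w/600$. Let $Z=Z_1\cup Z_2$ consist of the zones of radius $\delta$ around $l$ and $1-l$. From left to right, divide the line into
$$L_f,\ L_n,\ Z_1,\ M_n,\ Z_2,\ H_n,\ H_f\qquad\text{of lengths}\qquad \ell,\ 2h,\ 2\delta,\ h,\ 2\delta,\ 2h,\ \ell,$$
where $h=w-2\delta$. Subscripts $f$ and $n$ denote the *far* and *near* parts of an interval, and $I^\circ=I\setminus Z$. Let $\Gamma=(\zeta_1,\zeta_2)\subset M_n$ be the central interval of length $\xi w$.

By Assumption 1, $r(\frac12+\frac{tw}2)/r(\frac12)\to1-|t|^\gamma$ as $w\to0$, uniformly for bounded $t$. Also $w\,r(\frac12)\ge P\ge3/2$. So $\int|r|$ over each half-zone is bounded below by a positive constant, and $\limsup\int_\Gamma r/P\le1/7$. Choose $K$ so large that
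$$w\le\tfrac1{72},\qquad\int_\Gamma r\le\tfrac P6,\qquad\int|r|\ge10w\ \text{ over each half-zone}.\tag{3}$$
Then $\ell\ge\frac14$ and $h\ge\frac w2$. By monotonicity, $r\le-3$ on the far parts and $r>1$ on $M_n$. Hence $u,v\in Z_2$.

**A base potential.** Give the zones zero mass and shrink them to points. Let $V_0=Q+R$. Here $Q$ is the potential of Lemma 4 for the classes $L_n,M_n,H_n$, and
$$R(I)=p_f\mathbf 1\{\zeta_1\in I\}+q_f\mathbf 1\{\zeta_2\in I\}+\min(p_f,q_f),$$
where $p_f,q_f$ are the masses of $I$ in $L_f,H_f$. Write $g^0$ and $\sigma_0$ for the drop and slack of $V_0$.

Far cuts do not affect $Q$, so $Q$ uses only the near–near block. Let $\sigma_Q\ge0$ be the unused part of that block. By Lemma 3, far cuts of $R$ use at most the far–far block. Any other cut lowers $R$ by at most $|I_f|$, and a cut in $\Gamma$ lowers it by at most $|I_f|/2$. Therefore
$$\sigma_0(I,J)\ge\sigma_Q+\tfrac12|I_f||J\cap\Gamma|+\tfrac12|J_f||I\cap\Gamma|,\qquad g_I^0(y)\le|I^\circ|\ \text{ for }y\in Z.\tag{4}$$

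**Raising the special intervals.** Return to the original line. For $t\in Z_2$ set
$$V((0,1))=1+v,\qquad V((0,t))=\min(t,v),\qquad V((t,1))=(v-t)_+.$$
Give the mirror images of these intervals the same values. Call all these intervals *special*. The intervals $(t,1)$ and their mirror images are *small*, and the other special intervals are *large*. Put $V=V_0$ on all remaining intervals.

The three displayed intervals have $V_0$-values $3\ell+8h$, $\ell+3h$ and $0$. Since $1=2\ell+5h+4\delta$ and $Z_2=(\ell+3h+2\delta,\ \ell+3h+4\delta)$, we get $0\le V-V_0\le8\delta$. Consequently $g_I\le g_I^0$ for non-special $I$. For special $I$,
$$g_I\le g_I^0+8\delta,\qquad g_I(y)\le|I|\ \text{ for }y\in Z.\tag{5}$$
For $I=(0,1)$, the last bound holds because $\min(y,v)+(v-y)_+=v$. For the other special intervals it holds because $V(I)\le|I|$.

**Special intervals have slack.** We claim that, for special $I$ and every $J$,
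$$\sigma_0(I,J)\ge\tfrac18\xi w\,|J^\circ|.\tag{6}$$

Suppose $I=(t,1)$ is small, so $g^0_I=0$. Cuts of $J$ in $H_n$ use at most $|H_n||J^\circ|$, because $\sigma_0(H_n,J)\ge0$. By concavity of $\min$, a cut at distance $x$ from the inner end of $H_f$ has drop at most $|J^\circ|(1-x/\ell)$. So $\sigma_0\ge\ell|J^\circ|/2$, which gives (6).

Suppose $I$ is large. By symmetry let $I\supset L_f\cup L_n\cup M_n$. If $J\supset\Gamma$, then (4) gives $\sigma_0\ge\ell\xi w/2\ge\xi w/8$, which gives (6).

Otherwise the near masses of $J$ satisfy $\min(p',q')=0$. In the proof of Lemma 4, the amount $h(p'+q')/2$ reserved for this term is then unused. Moreover $\min(p,m)=\min(\min(p,h),m)$ for every interval. So Lemma 3(ii) applies to this term with $X$ equal to the inner half of $L_n$, which leaves a further $hm'/2$ unused. Thus $\sigma_Q\ge h|J_n|/2\ge w|J_n|/4$. The last term of the slack bound in (4) adds $\xi w|J_f|/2$, and (6) follows.

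**Admissibility.** Split both integrals in $\sigma$ into cuts inside and outside $Z$, and use (4)–(6).

- If neither interval is special, then $\sigma\ge\sigma_0\ge0$.
- If only $I$ is special, then $\sigma\ge\sigma_0-8\delta|J^\circ|\ge0$.
- If both are special, the zone–zone block may be used twice. So $\sigma\ge\sigma_0-16\delta-(4\delta)^2$. Since $|J^\circ|\ge\frac14$, this is at least $\xi w/32-17\delta\ge0$.

**The upper bound in (2).** First let $I=(t,1)$ be small. The function $t+\int_t^1r_+$ has minimum $v$ on $[\frac12,1]$, so $V(I)\le\int_Ir_+$. Also $V(I)\le2\delta\le3\ell\le\int_Ir_-$.

Any other $I$ with $V(I)>0$ contains a whole zone and satisfies $V(I)\le9w+R(I)$. By (3), $\int_Ir_-\ge10w+3|I_f|\ge V(I)$. For $r_+$ there are three cases.

- If $R(I)=0$, then $\int_Ir_+\ge10w\ge V(I)$.
- If $R(I)>0$ and $I$ meets only one far part, then $I$ contains $(l,\zeta_1)$ or its mirror image. So $\int_Ir_+\ge\frac5{12}P\ge\frac58\ge\frac12+9w\ge V(I)$.
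- If $I$ meets both far parts, then $\int_Ir_+=P\ge1+v\ge V(I)$. ∎

### B.3 Proof of Theorem 2

Write $M_w=(l_w,u_w)$ and $\kappa(w)=1+\min(u_w,1-l_w)$. The intervals are nested, so $\kappa$ is continuous. AnchorSel$(l_w,u_w,\alpha/w)$ has asymptotic budget $\alpha\kappa(w)/w$, which is $2\alpha$ at $w=1$. Choose the least $w\in[\alpha,1]$ for which this budget is at most $B+\frac52\alpha$.

If $w=\alpha$, AnchorSel attains the gain of Chow's rule. Otherwise its budget equals $B+\frac52\alpha$. For $z\in M_w$ we have $1+\min(z,1-z)\ge\kappa(w)-w$. Lemma 5, without side information, shows that every competitor satisfies
$$\rho(z)\le\frac{B+\frac32\alpha}{\kappa(w)-w}=\frac\alpha w\qquad\text{for }z\in M_w.$$
Let $\tau$ be the level defining $M_w$. Then $(e-\tau)(\rho-\frac\alpha w\mathbf 1_{M_w})\le0$ pointwise. Both profiles integrate to $\alpha$, so $\int e\rho\le\frac\alpha w\int_{M_w}e$. This is the limiting gain of AnchorSel. ∎

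### B.4 Proof of Theorem 3

Lemma 1 gives the upper bound. For the lower bound, take $\delta<\min(a,c,\alpha/2)$ and pass to the regular points of Section A.3.

Rescale the shrunken line $\Omega$ so that $M$ has length $1$. Let $L,H$ have lengths $p_0,q_0$, and put $\Lambda=1+p_0+q_0$. Since $\alpha\le\frac12$, we have $p_0+q_0\ge1$. In this proof $|\cdot|$ denotes length. This rescaling does not change the ratio $\sigma/(|I||J|)$ in Lemma 2. Write $\mu=\min(p,q)$ and $\omega=\max(p,q)$, with subscript $0$ for $\Omega$.

**The potential.** Let $\psi(t)=\min(\frac12,\frac34t)$ and $W(p,q)=\frac12+\mu+\psi(\omega)$. Equivalently,
$$W=\tfrac12+\min\{p+\tfrac12,\ q+\tfrac12,\ p+\tfrac34q,\ q+\tfrac34p\}.$$
So $W$ is concave, nondecreasing and $1$-Lipschitz in each variable. Also $\frac12\le W\le1+\mu$ and $W+\frac12\le1+p+q-\frac\omega4$.

Define $V(I)$ to be $0$, $|I|$ or $|I|+W(p,q)$ according as $I$ meets one, two or three classes. Put $d=\frac12-\psi(\omega_0)$. Since $\omega_0\ge\frac12$, we have $0\le d\le\frac18$. Moreover,
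$$V(\Omega)+d=\Lambda+1+\mu_0.\tag{7}$$
We first prove admissibility, and then recover the missing amount $d$.

**Step 1: $V$ is admissible.** The terms $p\mathbf 1\{b_1\in I\}$ and $q\mathbf 1\{b_2\in I\}$ use at most the blocks $pp'$ and $qq'$. We account for the rest of $V$ as follows.

- For a two-class interval, only cuts in $M$ matter. The drop is the length of the part of $I\cap M$ separated from the boundary by the cut.
- For a three-class interval, a cut in $M$ has drop $W$. A cut in $L$ at distance $t<p$ from $b_1$ has drop $W(p,q)-W(t,q)$, and cuts in $H$ are symmetric.

*Case 1: neither interval meets three classes.* If at most one crosses a boundary, or both cross the same one, the usage is at most $mm'$, as in Lemma 3(i). If they cross different boundaries, it is $|I\cap J|^2\le mm'$. All blocks between different classes are unused.

*Case 2: only $I$ meets three classes.* By symmetry let $q'=0$. Cuts in $L$ use at most $p'(q+\frac12)$ of the available $p'(1+q)$. Cuts in $M$ use at most $m'(W+\frac12)$ of the available $m'|I|$. Hence
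$$\sigma(I,J)\ge\tfrac12p'+\tfrac14\omega m'.\tag{8}$$

*Case 3: both meet three classes.* The available amount is
$$pq'+qp'+(p+q+\tfrac12)+(p'+q'+\tfrac12).$$
By Lemma 3(ii), the first two summands pay for outer cuts of the terms $\mu,\mu'$. Cuts in $M$ use $W+W'$, and $p+q+\frac12-W=\omega-\psi(\omega)$. Outer cuts of the term $\psi(\omega)$ use at most $\int_0^\omega(\psi(\omega)-\psi(t))\,dt$. The remainder
$$\omega-\psi(\omega)-\int_0^\omega(\psi(\omega)-\psi(t))\,dt$$
equals $\frac14\omega-\frac38\omega^2$ for $\omega\le\frac23$, and $\omega-\frac23$ otherwise. It is nonnegative, and the same holds for $J$.

*Boundary cuts.* These have drop at most $|I|$. For a three-class interval, a cut at $b_1$ has drop $p+W\le|I|-(\frac12-\psi(\omega))$, and $b_2$ is symmetric. In particular, a boundary cut of $\Omega$ has drop at most $\Lambda-d$.

Steps 2 and 3 are needed only when $d>0$. In that case $\frac12\le\omega_0<\frac23$ and $d=\frac12-\frac34\omega_0$.

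**Step 2: $\sigma(\Omega,J)\ge d|J|$ for all $J$.** If $J$ meets at most two classes, this follows from (8), since $\omega_0/4\ge\frac18\ge d$.

Let $J$ meet three classes. On all subintervals of $\Omega$ we have $W=\frac12+\frac34(p+q)+\frac14\mu$. By Lemma 3, outer cuts of $W$ use at most $\frac34(p_0p'+q_0q')+\frac14(p_0q'+q_0p')$. Therefore
$$\sigma(\Omega,J)\ge\tfrac14(\omega_0+\omega')-\tfrac34(p_0-q_0)(p'-q').$$
Now $|p_0-q_0|\le2\omega_0-1$ and $|p'-q'|\le\omega'$. So $\sigma\ge\frac14\omega_0+2d\omega'\ge d|J|$.

**Step 3: isolated pairs.** An *isolated pair* consists of two regular points compared with each other and with nothing else. Given the answers and all other ranks, their ranks are the order statistics of two uniform points of $\Omega$.

We claim that a query involving a member of such a pair lowers $\Psi$ in expectation by at most $1-d/\Lambda$ if the other point lies in a zone. If the other point is regular, the bound is $1-2d/\Lambda$. By symmetry, consider the upper member.

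We need two numerical bounds. Since $1-\omega_0\le\mu_0\le\omega_0$,
$$d\Lambda\le d(1+2\omega_0)\le\tfrac14,\qquad\frac{\mu_0^2}{\Lambda}\ge\frac{(1-\omega_0)^2}2\ge d.$$
It follows that $q_0^2\ge d\Lambda$ and $q_0\ge2d\Lambda$.

With probability $q_0^2/\Lambda^2\ge d/\Lambda$, both members lie in $H$. A boundary cut then has drop zero. This proves the first claim.

For the second, fix the cell $J$ of the other point. The lower member's rank $t$ has density $2(\Lambda-t)/\Lambda^2$, and the upper member's cell is $I_t=(t,\Lambda)$. The expected value of $\sigma/(|I_t||J|)$ is therefore
$$\frac2{\Lambda^2}\int_\Omega\frac{\sigma(I_t,J)}{|J|}\,dt.\tag{9}$$
The integrand is nonnegative, so we may keep only $t\in M\cup H$.

*The range $t\in M$.* Here $I_t$ has masses $(0,m,q_0)$, with $m$ ranging over $(0,1)$. If $J$ meets at most two classes, Case 1 gives $\sigma\ge q_0(p'+m')+mq'$. Its integral over $m$ is at least $\frac25q_0|J|$.

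If $J$ meets three classes, cuts in $M$ are paid for as in Case 2. By the Lipschitz bound, cuts in $H$ use at most $q'^2/2\le q_0q'/2$ of the available $q_0(1+p')$. So $\sigma\ge q_0(1+p'-q'/2)\ge\frac25q_0|J|$, because $q'\le\frac23$. Either way, this range contributes at least $\frac45q_0/\Lambda^2$ to (9).

*The range $t\in H$.* Here $V(I_t)=0$. A cut of $J$ at distance $x$ above $b_2$ has drop at most $|J|(1-x/q_0)$. Indeed, the drop is zero unless $J$ crosses $b_2$. If it does, the drop is convex in $x$ on $(0,q')$, is at most $|J|$ near $0$, and vanishes from $q'\le q_0$ onward. Given that both members lie in $H$, the upper one has $\mathbb E[x/q_0]=\frac23$. So this range contributes at least $\frac23q_0^2/\Lambda^2$.

Thus (9) is at least $(\frac85+\frac23)\,d/\Lambda\ge2d/\Lambda$, as claimed.

**Step 4: counting.** Give one *token* to each regular point that has never been queried, and one to each isolated pair. Let $\Psi^+$ be $\Psi$, summed over regular points, plus $d/\Lambda$ per token.

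A query involving an isolated pair destroys at most two tokens, and only one if the other point lies in a zone. Step 3 pays for these. Any other query involving an unqueried regular point lowers the token count by exactly one; two unqueried points become one isolated pair. Step 2 and the boundary bound pay for this. All remaining queries leave the tokens unchanged. Hence every query lowers $\Psi^+$ by at most $1$ in expectation.

A point is regular with probability $1-4\delta$. By (7), the expected initial value of $\Psi^+$ is
$$n\big[(1-4\delta)+(\alpha-2\delta)+(\min(a,c)-\delta)\big]=n\big[1+\alpha+\min(a,c)-7\delta\big].$$
At the end, $V(I)/|I|\le2$ for unresolved points, and $V(I)=0$ for the rest. Every remaining token has an unresolved point of its own, since the two cells of an isolated pair cover all three classes. So $\Psi^+$ is at most three times the number of unresolved points. By Lemma 6, that number has mean at most $n\varepsilon/\delta$. Taking $\delta=\sqrt\varepsilon$ proves the lower bound.

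**Large $\alpha$.** Let $a=c$. Obtain anchors as in AnchorSel, pair up the other points, and order each pair as $x<y$. Compare $x$ with the lower anchor and $y$ with the upper anchor. If both are below their anchors, compare $y$ with the lower anchor. If both are above, compare $x$ with the upper anchor. This determines which of the two points lie between the anchors. The asymptotic expected cost per pair is
$$3+2(a^2+2a\alpha)=3+\tfrac12(1-\alpha)(1+3\alpha).$$
This is less than $3+\alpha$ exactly when $\alpha>1/\sqrt3$. ∎

### B.5 Proof of Theorem 4

**(a)** Scan every point. Try the upper anchor first if $c_s\ge a_s$, and the lower anchor first otherwise. As in Lemma 1, this costs $\mathbb E[1+b_s+\min(a_s,c_s)]+o(1)$ per point, and $\mathbb Eb_s=\alpha$.

For the lower bound, apply the potential $Q$ to the regular points of Section A.3. By Lemmas 2 and 4, each query lowers $\Psi$ by at most $1$ in expectation. At the end, $\Psi$ is at most twice the number of unresolved points.

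Fix $\delta$. Positivity of $f_s$ gives $\eta_i>0$. By Lemma 6, the expected fraction of unresolved points is at most $\Pr[\eta_i<t]+\varepsilon/t$ for every $t>0$. So it tends to zero with $\varepsilon$.

Since $Q$ is homogeneous in the masses, the expected initial potential per point is $\mathbb EQ$ evaluated at the three class masses outside the zones. As $\delta\to0$, this tends to
$$1+\mathbb E\min(a_s,c_s)+\tfrac12\mathbb E[\min(a_s,b_s)+\min(b_s,c_s)].$$

**(b)** The profile is $\rho(z)=\mathbb E[\phi_z(s)f_s(z)]$. We have $\mathbb E|\kappa_s(z)-\kappa_s(\frac12)|\le|z-\frac12|$. By Scheffé's lemma, $\mathbb E|f_s(z)-f_s(\frac12)|\to0$ as $z\to\frac12$. Lemma 5 therefore gives
$$\rho(z)\le\Theta\big(B+\tfrac32\alpha+|z-\tfrac12|\big)+o(1)\qquad\text{as }z\to\tfrac12,$$
uniformly over $n$ and over algorithms.

The function $\Theta$ is concave and positive on $(0,\infty)$, hence continuous there. Fix $t\in(0,1)$. For small $\alpha$, we have $\rho\le\Theta(B)+t$ on the central interval of length $\alpha/(\Theta(B)+t)$. As in Section B.3, the gain is at most $\alpha$ times the mean of $e$ on this interval. By Assumption 1, the mean of $e$ on a central interval of length $w$ is
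$$e(\tfrac12)-(1+o(1))\frac{C}{\gamma+1}\Big(\frac w2\Big)^\gamma.$$

Conversely, $\Theta(B)$ is a fractional knapsack problem. Its maximizer $\phi^\star$ selects the largest values of $f_s(\frac12)/\kappa_s(\frac12)$. Scan each point with probability $(1-t)\phi^\star(s)$. Use a central band whose width $w$ makes the rate $\alpha$, and choose the first anchor as in (a).

The limiting profile on the band is $(1-t+o(1))\Theta(B)$, so $w\sim\alpha/((1-t)\Theta(B))$. The asymptotic budget is at most $(1-t)B+w$, which is below $B$ for small $\alpha$. Letting $t\to0$ in both bounds completes the proof. ∎
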